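\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\e}{\mathrm{e}}
\newcommand{\hl}{\widehat{\ell}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Short Proof of the Second-order Bound with Excess Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaillard, Stoltz and van Erven (2014) bounded the regret to each expert in terms of the squared excess losses of that expert, for a forecaster that needs no advance knowledge. We prove their bound, with its constants, in about ten lines. The forecaster is exponential weights with one learning rate per expert and no second-order correction. Its potential is the exponential of the quantity to be bounded, so nothing remains to be tuned or estimated once the potential is controlled. We then recover the guarantees of the original algorithm from the same two scalar inequalities, and extend the proof to experts that report their confidences.
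\end{abstract}

\section{Introduction}

A forecaster combines the advice of $K \geq 2$ experts. At round $t$ it selects a probability vector $(p_{1,t},\ldots,p_{K,t})$, sees losses $\ell_{1,t},\ldots,\ell_{K,t} \in [0,1]$, and pays $\hl_t = \sum_k p_{k,t}\ell_{k,t}$. We write
\[
r_{k,t} = \hl_t - \ell_{k,t}, \qquad R_{k,t} = \sum_{s=1}^t r_{k,s}, \qquad V_{k,t} = \sum_{s=1}^t r_{k,s}^2
\]
for the instantaneous regret to expert $k$, the cumulative regret, and the sum of the squared excess losses. Note that $|r_{k,t}| \leq 1$ and $\sum_k p_{k,t}\,r_{k,t} = 0$.

\paragraph{The bound with excess losses}
The main result of \citet[Theorem~3 and Corollary~4]{GSE} is a forecaster, Adapt-ML-Prod, that guarantees
\begin{equation}\label{eq:goal}
R_{k,T} \leq \frac{C_{K,T}}{\sqrt{\ln K}}\sqrt{1+V_{k,T}} + 2\,C_{K,T},
\qquad
C_{K,T} = 3\ln K + \ln\Bigl(1+\frac{K}{2\e}\bigl(1+\ln(T+1)\bigr)\Bigr),
\end{equation}
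for all $k$ and $T$ at once. It uses $O(K)$ operations per round and knows neither $T$ nor the $V_{k,T}$ beforehand. The difficulty is that the right learning rate for expert $k$ depends on $V_{k,T}$.

\paragraph{Earlier proofs}
Two methods are in common use. The first lets each expert's rate $\eta_{k,t}$ decrease over time. One builds a penalty $\sum_t \eta_{k,t-1}r_{k,t}^2$ into the weights, bounds the total weight from above and from below, and then substitutes tuned rates and estimates the resulting sums. This is the original method, where the penalty comes from the Prod update of \citet{CMS}. \citet{W} follows it with an explicit penalty, \citet{OH} give a scale-free variant, and \citet[Appendix~G.2]{SCGS} refine the bound for sleeping experts.

The second method, Squint \citep{KE}, averages $\exp(\eta R_{k,t}-\eta^2V_{k,t})$ over a prior on $\eta$. It is the simplest earlier route that we know. The potential is shown to be nonincreasing in two lines; see also \citet{L}. To extract a regret bound, one must then design the prior, locate the best rate in hindsight, and bound the prior mass around it.

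\paragraph{Normalized regrets}
Both methods control a potential first and convert it into a regret bound afterwards. We remove the conversion. With $\eta_{k,t}$ of order $\sqrt{(\ln K)/V_{k,t}}$, the goal is to show that the \emph{normalized regret} $\eta_{k,T}R_{k,T}$ is at most $C_{K,T}$, so we take $\sum_k \exp(\eta_{k,t}R_{k,t})$ as the potential. It seems to lack the second-order penalty. However, subtracting $3\ln K$ from every exponent leaves the forecaster unchanged, and after this shift the decrease of the rates supplies the penalty by itself.

Section~\ref{sec:main} carries this out and is a complete proof of~\eqref{eq:goal}. Section~\ref{sec:prod} treats the statements that are specific to Adapt-ML-Prod, and Section~\ref{sec:conf} turns to experts with confidences.

\section{A direct proof in the standard setting}\label{sec:main}

The forecaster is an explicit function of the sums $R_{k,t}$ and $V_{k,t}$.

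\begin{algorithm}[H]
\caption{Exponential weights on normalized regrets}\label{alg:ew}
\smallskip
\emph{Learning rates}: $\eta_{k,t} = \bigl(4+V_{k,t}/\ln K\bigr)^{-1/2}$ for $t \geq 0$\\
\emph{Initialization}: $R_{k,0}=V_{k,0}=0$ for all $k$

\smallskip
\emph{At} round $t=1,2,\ldots$\\
\hspace*{.5cm} 1. play $p_{k,t}$ proportional to $\eta_{k,t-1}\exp(\eta_{k,t-1}R_{k,t-1})$\\
\hspace*{.5cm} 2. receive the losses and set $R_{k,t}=R_{k,t-1}+r_{k,t}$ and $V_{k,t}=V_{k,t-1}+r_{k,t}^2$
\smallskip
\end{algorithm}

\begin{theorem}\label{th:main}
Whatever the losses in $[0,1]$, Algorithm~\ref{alg:ew} satisfies, for every $k$ and every $T$,
\[
R_{k,T} \leq C_{K,T}\sqrt{4+\frac{V_{k,T}}{\ln K}}\,.
\]
\end{theorem}

This implies~\eqref{eq:goal}, because $\sqrt{4+x}\leq 2+\sqrt{x}$. The proof uses two scalar inequalities:
\begin{align}
z-z^2 &\leq \ln(1+z) && \text{for } z\geq -1/2, \label{eq:A}\\
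\e^{u} &\leq \e^{\alpha u}+(\ln\alpha)/\e && \text{for } u\in\mathbb{R} \text{ and } \alpha\geq 1. \label{eq:B}
\end{align}
For~\eqref{eq:A}, the function $\ln(1+z)-z+z^2$ has derivative $z(1+2z)/(1+z)$, so it is smallest at $z=0$. In~\eqref{eq:B}, equality holds at $\alpha=1$, and the right-hand side has derivative $(\alpha u\,\e^{\alpha u}+1/\e)/\alpha$ in $\alpha$, which is nonnegative since $x\e^x\geq-1/\e$ for all $x$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $u_{k,t}=\eta_{k,t}R_{k,t}-3\ln K$. Fix $k$ and $t$, and put $z=\eta_{k,t-1}r_{k,t}\in[-\frac12,\frac12]$ and $\alpha=\eta_{k,t-1}/\eta_{k,t}$. By definition of the rates, $\alpha^2=1+z^2/\ln K$. Hence $1\leq\alpha\leq2$ and $z^2=(\alpha^2-1)\ln K\leq 3(\alpha-1)\ln K$, so that
\begin{equation}\label{eq:key}
\alpha\,u_{k,t} \;=\; u_{k,t-1}+z-3(\alpha-1)\ln K \;\leq\; u_{k,t-1}+z-z^2 .
\end{equation}
Applying~\eqref{eq:B}, \eqref{eq:key} and~\eqref{eq:A} in this order gives
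\begin{equation}\label{eq:step}
\e^{u_{k,t}} \;\leq\; \e^{u_{k,t-1}}+\eta_{k,t-1}\e^{u_{k,t-1}}\,r_{k,t}+\frac1\e\ln\frac{\eta_{k,t-1}}{\eta_{k,t}}\,.
\end{equation}
Summed over $k$, the middle term is a multiple of $\sum_k p_{k,t}\,r_{k,t}=0$. The other terms telescope in $t$:
\[
\sum_{k=1}^K \e^{u_{k,T}} \;\leq\; \frac1{K^2}+\frac1{2\e}\sum_{k=1}^K\ln\Bigl(1+\frac{V_{k,T}}{4\ln K}\Bigr) \;\leq\; 1+\frac{K}{2\e}\ln(1+T).
\]
Keeping one term on the left and taking logarithms yields $\eta_{k,T}R_{k,T}\leq C_{K,T}$, as claimed.
\end{proof}

\paragraph{Comparison to the earlier proofs}
Line~\eqref{eq:key} replaces most of the argument of \citet[Appendices~A.2 and~A.3]{GSE}. There is no inductive lower bound on the weights and no intermediate regret bound for general rates. The sum $\sum_t\eta_{k,t-1}r_{k,t}^2$ never appears. Their sum--integral lemma, its two applications, and the two case distinctions on the rates are not needed.

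Compared with Squint, we use one more scalar inequality, \eqref{eq:B}. In exchange there is no prior, no integral to estimate, and no optimization in hindsight. Squint's integral can be replaced by a sum over a geometric grid of rates. One then still has to weight the grid and round the best rate to it, and each expert needs a number of copies that grows with $T$, so the $O(K)$ cost is lost. Squint does prove more than~\eqref{eq:goal}: it gives quantile bounds and has $\ln\ln T$ under the square root. We do not claim these refinements.

\paragraph{Origin of the ingredients}
Inequality~\eqref{eq:A} is Lemma~1 of \citet{CMS}. Inequality~\eqref{eq:B} sharpens the bound $x\leq x^\alpha+(\alpha-1)/\e$ of \citet{GSE} so that the errors telescope. The variant used by \citet{W}, with error $1-1/\alpha\leq\ln\alpha$, does the same with a larger constant. The factor $\eta_{k,t-1}$ in front of the weights comes from \citet{GSE}, after \citet{BM}. Matching the growth of $1/\eta$ to the second-order terms is the principle behind AdaHedge \citep{REGK} and isotuning \citep{OH}. Exponentials of self-normalized sums also occur in unconstrained online optimization \citep{O,CB}.

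We claim no novelty for the form of the weights either. As far as we recall, the rule MLewa of the \texttt{opera} package \citep{opera} has this form, with differently initialized rates; we know of no published regret bound for it. Our contribution is the observation~\eqref{eq:key}, that a shift common to all experts can stand in for their individual penalties, and the proof that results.

\section{The original algorithm, with arbitrary learning rates}\label{sec:prod}

Theorem~\ref{th:main} obtains~\eqref{eq:goal} with a different forecaster. We now check that \eqref{eq:A} and~\eqref{eq:B} also give the guarantees of Adapt-ML-Prod itself. This section is not used elsewhere. It follows the outline of the original proof, shortened by making every sum telescope.

\begin{algorithm}[H]
\caption{Adapt-ML-Prod \citep{GSE}}\label{alg:prod}
\smallskip
\emph{Learning rates}: any $\eta_{k,t}\in(0,1/2]$, nonincreasing in $t$ and determined by rounds $1,\ldots,t$\\
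\emph{Initialization}: a probability vector $(w_{1,0},\ldots,w_{K,0})$

\smallskip
\emph{At} round $t=1,2,\ldots$\\
\hspace*{.5cm} 1. play $p_{k,t}$ proportional to $\eta_{k,t-1}w_{k,t-1}$\\
\hspace*{.5cm} 2. receive the losses and set $w_{k,t}=\bigl(w_{k,t-1}(1+\eta_{k,t-1}r_{k,t})\bigr)^{\eta_{k,t}/\eta_{k,t-1}}$
\smallskip
\end{algorithm}

\begin{theorem}\label{th:prod}
Whatever the losses in $[0,1]$, Algorithm~\ref{alg:prod} satisfies, for every $k$ and every $T$,
\[
R_{k,T}\leq\frac{1}{\eta_{k,0}}\ln\frac1{w_{k,0}}+\sum_{t=1}^T\eta_{k,t-1}r_{k,t}^2+\frac{\ln B_T}{\eta_{k,T}},
\qquad\text{where}\quad
B_T=1+\frac1\e\sum_{j=1}^K\ln\frac{\eta_{j,0}}{\eta_{j,T}}\,.
\]
\end{theorem}

\begin{corollary}\label{cor:prod}
With $w_{k,0}=1/K$ and $\eta_{k,t}=\min\bigl\{1/2,\,\sqrt{(\ln K)/(1+V_{k,t})}\bigr\}$, Algorithm~\ref{alg:prod} satisfies~\eqref{eq:goal}.
\end{corollary}

Since $\ln(\eta_{j,0}/\eta_{j,T})\leq\sum_{t\leq T}(\eta_{j,t-1}/\eta_{j,t}-1)$, Theorem~\ref{th:prod} implies Theorem~3 of \citet{GSE}. For constant rates, $B_T=1$ and it is their Theorem~1. Corollary~\ref{cor:prod} is their Corollary~4.

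\begin{proof}[Proof of Theorem~\ref{th:prod}]
Experts with $w_{k,0}=0$ keep weight zero and have an infinite bound, so we may discard them. For the others, \eqref{eq:B} and the update give~\eqref{eq:step} with $u_{k,t}=\ln w_{k,t}$. Summing as before yields $\sum_k w_{k,T}\leq B_T$. By~\eqref{eq:A} and the update,
\[
r_{k,t}-\eta_{k,t-1}r_{k,t}^2\;\leq\;\frac{\ln(1+\eta_{k,t-1}r_{k,t})}{\eta_{k,t-1}}\;=\;\frac{\ln w_{k,t}}{\eta_{k,t}}-\frac{\ln w_{k,t-1}}{\eta_{k,t-1}}\,.
\]
Sum over $t$ and use $w_{k,T}\leq B_T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prod}]
As $\ln K\geq1/4$, we have $\eta_{j,0}=1/2$ and $\eta_{j,0}/\eta_{j,T}\leq\sqrt{1+T}$ for all $j$. Thus $0\leq\ln B_T\leq C_{K,T}-3\ln K$. As $V_{k,t-1}\leq V_{k,t}\leq1+V_{k,t-1}$,
\[
\eta_{k,t-1}r_{k,t}^2\;\leq\;\sqrt{\ln K}\;\frac{V_{k,t}-V_{k,t-1}}{\sqrt{1+V_{k,t-1}}}\;\leq\;2\sqrt{\ln K}\,\Bigl(\sqrt{V_{k,t}}-\sqrt{V_{k,t-1}}\Bigr).
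\]
Theorem~\ref{th:prod} therefore gives
\[
R_{k,T}\leq2\ln K+2\sqrt{V_{k,T}\ln K}+(C_{K,T}-3\ln K)\biggl(2+\sqrt{\frac{1+V_{k,T}}{\ln K}}\,\biggr),
\]
which is at most the right-hand side of~\eqref{eq:goal}.
\end{proof}

\section{Application: experts that report their confidences}\label{sec:conf}

In the setting of \citet{BM}, the forecaster is shown confidences $I_{1,t},\ldots,I_{K,t}\in[0,1]$, not all zero, before it plays. The instantaneous regret becomes $r_{k,t}=I_{k,t}(\hl_t-\ell_{k,t})$. Define $R_{k,t}$, $V_{k,t}$ and the rates of Algorithm~\ref{alg:ew} from these numbers. Following the reduction of \citet[Section~4]{GSE}, we multiply each weight by the current confidence.

\begin{corollary}
The forecaster with $p_{k,t}$ proportional to $I_{k,t}\,\eta_{k,t-1}\exp(\eta_{k,t-1}R_{k,t-1})$ satisfies, for every $k$ and every $T$,
\[
\sum_{t=1}^T I_{k,t}\bigl(\hl_t-\ell_{k,t}\bigr)\leq C_{K,T}\sqrt{4+\frac1{\ln K}\sum_{t=1}^T I_{k,t}^2\bigl(\hl_t-\ell_{k,t}\bigr)^2}\,.
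\]
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{th:main} needs only that $|r_{k,t}|\leq1$ and that the middle term of~\eqref{eq:step} sums to zero over $k$. Here this sum is a multiple of $\sum_k p_{k,t}(\hl_t-\ell_{k,t})=0$.
\end{proof}

The results of \citet[Section~5]{GSE} on small excess losses and on stochastic losses assume of the forecaster only a bound $R_{k,T}\leq\Xi_1\sqrt{V_{k,T}\ln K}+\Xi_2$. They therefore apply to Algorithm~\ref{alg:ew}, with $\Xi_1=C_{K,T}/\ln K$ and $\Xi_2=2\,C_{K,T}$.

\begin{thebibliography}{12}

\bibitem[Blum and Mansour(2007)]{BM}
A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8:1307--1324, 2007.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.

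\bibitem[Cutkosky and Boahen(2016)]{CB}
A.~Cutkosky and K.~Boahen. Online convex optimization with unconstrained domains and losses. In \emph{NIPS}, 2016.

\bibitem[de~Rooij et~al.(2014)]{REGK}
S.~de~Rooij, T.~van Erven, P.~Gr\"unwald, and W.~M. Koolen. Follow the leader if you can, hedge if you must. \emph{Journal of Machine Learning Research}, 15:1281--1316, 2014.

\bibitem[Gaillard and Goude(2021)]{opera}
P.~Gaillard and Y.~Goude. \emph{opera: Online Prediction by Expert Aggregation}. R package, version 1.2.0, 2021.

\bibitem[Gaillard et~al.(2014)]{GSE}
P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \emph{COLT}, PMLR 35:176--196, 2014. arXiv:1402.2044.

\bibitem[Koolen and van Erven(2015)]{KE}
W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015. arXiv:1502.08009.

\bibitem[Luo(2026)]{L}
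H.~Luo. A short note on a variant of the Squint algorithm. arXiv:2603.03409, 2026.

\bibitem[Orabona(2013)]{O}
F.~Orabona. Dimension-free exponentiated gradient. In \emph{NIPS}, 2013.

\bibitem[Orseau and Hutter(2021)]{OH}
L.~Orseau and M.~Hutter. Isotuning with applications to scale-free online learning. arXiv:2112.14586, 2021.

\bibitem[Sun et~al.(2026)]{SCGS}
H.~Sun, E.~Chzhen, L.~Ganassali, and G.~Stoltz. A general condition for fast rates in multi-group learning. arXiv:2610.26198, 2026.

\bibitem[Wintenberger(2017)]{W}
O.~Wintenberger. Optimal learning with Bernstein online aggregation. \emph{Machine Learning}, 106:119--141, 2017. arXiv:1404.1356.

\end{thebibliography}

\end{document}
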